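# Error Exponent and Optimal Array Size of Convex Hull User Identification for Massive MIMO Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of antennas best suited to blind user identification by Nearest Convex Hull Classification (NCHC) is determined up to a constant factor. We assume real i.i.d. Gaussian channels, symbols and noise, equal user powers and a fixed noise level. With two users and $N\to\infty$ training samples each, the best array has $M=\Theta(N^2)$ antennas, and for $M\gg N^3$ the error probability tends to $1/2$. For all training lengths with $N\gg M^{1/3}$ and $\log N=o(M)$, we compute the exact error exponent and the exact exponential growth rate of the number of identifiable users. At fixed $M/N$, the noise-free error floor is $\exp\{-(\sqrt2-1+o(1))\sqrt{M\log M}\}$, and the moment-matched Gaussian approximation overstates this exponent by an unbounded factor. With noise, the classifier breaks down again at an explicit exponential training length. The proofs do not use the replica method.

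## I. Introduction

A Base Station (BS) shared by several applications may have to route a received signal without being able to demodulate it. Bohnacker and Müller [1] proposed to store $N$ received vectors per user and to assign a new vector to the user with the nearest convex hull, following [2]. They obtained two moments of the decision metric by the replica method and estimated the error rate from a Gaussian fit. They later proved asymptotics for the coupled spherical integrals involved [3]. To our knowledge, the error probability itself has not been determined rigorously.

In the range computed in [1], adding antennas lowers the error rate even when the training length is held constant. This raises a design question: *for a given training length, how many antennas should the classifier use?*

We show that in the Gaussian model of [1] the improvement reverses. The optimum lies at $M=\Theta(N^2)$, and beyond $M\asymp N^3$ the classifier is no better than guessing. Locating the optimum requires the far tail of the decision metric, which two moments do not capture. We therefore compute the error exponent for every subexponential training length $N\gg M^{1/3}$. This also covers two directions listed as future work in [1]: the limit at constant $M/N$, and a number of users that grows with $M$.

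That accuracy can peak at a finite dimension is classical for other classifiers [4], [5], as is the near-orthogonality of high-dimensional samples [6]. We borrow a block decomposition from compressed sensing [7]. Our lower bounds use a single exceptional sample, a mechanism related to the localization in [8]. For exponential training lengths we use the known relation between half-space probabilities and membership in a random hull [9]–[11].

## II. Problem Formulation

### A. System Model

There are $K\ge2$ users. User $a$ is active, and $b$ denotes any other user. The training sequences and the signal to be classified are

$$Y_k=\tfrac1{\sqrt M}H_kX_k+\sigma\Omega_k\in\mathbb R^{M\times N},\qquad y_0=\tfrac1{\sqrt M}H_ax_0+\sigma\omega_0 .\tag{1}$$

Here $H_k$ is $M\times M$, all entries of $H_k,X_k,\Omega_k,x_0,\omega_0$ are independent $\mathcal N(0,1)$, and $\sigma\ge0$ is fixed. (Equation (2) of [1] prints $1/\sqrt N$ in $y_0$. We use $1/\sqrt M$, as in the covariance used there.)

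Let $\Delta$ be the probability simplex in $\mathbb R^N$. The NCHC selects the smallest of the squared distances $D_k=\min_{v\in\Delta}\|y_0-Y_kv\|^2$. Counting ties as errors, its error probability is

$$P_K(M,N)=\Pr(D_k\le D_a\text{ for some }k\ne a).$$

For fixed $p\in(0,1)$, let $K_p(M,N)$ be the largest $K$ with $P_K\le p$, where $P_1=0$.

We write $Q$ for the standard Gaussian tail function and put

$$n=\sqrt M,\qquad c=\frac Nn,\qquad \kappa=\frac{N^3}M,\qquad r=\sqrt{1+(1+\sigma^2)^{-2}} .$$

Set $r_a=r$ and $r_k=1$ for $k\neq a$.

Dividing all signals by $\sqrt{1+\sigma^2}$ changes no decision, and we do so. Given the channels, the samples of user $k$ then have covariance $\Sigma_k=(H_kH_k^T/M+\sigma^2\mathbb I)/(1+\sigma^2)$. Define

$$s_k^2=\frac{y_0^T\Sigma_ky_0}M,\qquad g_k=\frac{Y_k^Ty_0}{ns_k},\qquad B_k=\frac{Y_k^TY_k}M-\mathbb I .$$

Conditioning on $y_0$ and the channels shows that the $g_k$ are independent standard Gaussian vectors in $\mathbb R^N$. The classifier maximizes the score

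$$T_k=\frac{\|y_0\|^2-D_k}{2n}=\max_{v\in\Delta}\Big\{s_kg_k^Tv-\frac n2v^T(\mathbb I+B_k)v\Big\}.\tag{2}$$

### B. An Intuition for the Optimal Array Size

We will see that $s_k\approx r_k$. The active user is thus recognized only because its correlations with $y_0$ are more widely spread.

For $N\ll\sqrt M$, the quadratic term in (2) keeps $v$ almost uniform. The wider spread then gains a score of order $N/\sqrt M$, while the sample mean of $g_k$ adds noise of order $1/\sqrt N$. The two balance at $N^3\asymp M$.

For $N\gg\sqrt M$, only a vanishing fraction of the samples receives any weight. Training is therefore used best when $N\asymp\sqrt M$.

### C. The Exponent Functions

Let $g\sim\mathcal N(0,1)$, $c,s>0$ and $\theta<s^{-2}$. With $\tau=1-\theta s^2$, define

$$\begin{aligned}\Lambda_s(\theta,\lambda)&=\theta\lambda+c\log\mathbb E\,e^{\theta(sg-\lambda)_+^2/2}\\&=\theta\lambda+c\log\Big[Q\big(-\tfrac\lambda s\big)+\tau^{-1/2}e^{\theta\lambda^2/(2\tau)}Q\big(\tfrac{\lambda}{s\sqrt\tau}\big)\Big].\end{aligned}$$

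Let $\mu(\theta,\lambda)$ be the mean of $(sg-\lambda)_+$ under the law of $g$ tilted by $e^{\theta(sg-\lambda)_+^2/2}$. Then $\partial_\lambda\Lambda_s=\theta(1-c\mu)$.

The tilted density of $z=sg-\lambda$ is proportional to $\exp\{\theta z_+^2/2-z^2/(2s^2)-\lambda z/s^2\}$. Hence $\partial_\lambda\mu=-\operatorname{Cov}(z_+,z)/s^2<0$, and $\mu$ decreases from $\infty$ to $0$. So $c\mu=1$ has a unique root $\lambda_\theta$, which is smooth in $\theta$. Put $G_s(\theta)=\Lambda_s(\theta,\lambda_\theta)$ and

$$E(c)=\sup_{0\le\theta<1}\{-G_r(-\theta)-G_1(\theta)\},\qquad C(c)=\sup_{0\le\theta<1}\{\theta G_r'(0)-G_1(\theta)\}.\tag{3}$$

We have $G_s(0)=0$ and $G_s'(0)=\min_\lambda\{\lambda+\frac c2\mathbb E(sg-\lambda)_+^2\}$. This minimum increases strictly in $s$, because $\partial_s\mathbb E(sg-\lambda)_+^2=2sQ(\lambda/s)>0$. Thus $G_r'(0)>G_1'(0)$, and $E(c),C(c)>0$.

## III. The Large Deviation Computations

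### A. Regimes and Concentration

Let $M\to\infty$ and $t=\sqrt{2\log(e+c)}$. We distinguish three regimes, each with a speed $S=o(M)$.

| Regime | Condition | Speed $S$ |
|---|---|---|
| I | $N\to\infty$, $c\to0$ | $1+\kappa$ |
| II | $c\to c_0\in(0,\infty)$ | $n$ |
| III | $c\to\infty$, $\log N=o(M)$ | $nt$ |

An event is *negligible* if $S^{-1}\log\Pr\to-\infty$. We write $U\simeq V$ if $\{|U-V|>\eta\}$ is negligible for every $\eta>0$.

**Lemma 1 (Concentration).** There are $L,\delta>0$, depending only on $\sigma$, such that for all $\epsilon\in(0,1]$, every fixed unit vector $q$, and every fixed $m\times m$ principal submatrix $B'$ of $B_k$,

$$\Pr(|s_k-r_k|>\epsilon)+\Pr(|q^TB_kq|>\epsilon)\le Le^{-\delta\epsilon^2M},\tag{4}$$

$$\Pr(\|B'\|>\epsilon)\le L\,9^me^{-\delta\epsilon^2M}.\tag{5}$$

*Proof.* The vector $Y_kq$ has the law of $y_0$. Given $x_0$, the entries of $y_0$ are i.i.d. Gaussian with variance $(\|x_0\|^2/M+\sigma^2)/(1+\sigma^2)$. Moreover,

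$$(1+\sigma^2)s_k^2=\|H_k^Ty_0\|^2/M^2+\sigma^2\|y_0\|^2/M .$$

For $k\ne a$, we have $\|H_k^Ty_0\|^2=\|y_0\|^2\chi^2_M$. For $k=a$, rotate $x_0$ onto the first axis, so that $y_0$ involves only the first column $h$ of $H_a$. Then $\|H_a^Ty_0\|^2=(h^Ty_0)^2+\|y_0\|^2\chi_{M-1}^2$, and $h^Ty_0/M$ concentrates at $(1+\sigma^2)^{-1/2}$.

Thus $q^TB_kq$ and $s_k$ are functions of boundedly many averages of i.i.d. subexponential variables. These functions are smooth near the means, where they take the values $0$ and $r_k$. Bernstein's inequality gives (4).

The norm $\|B'\|$ is at most twice the maximum of $|q^TB'q|$ over a $1/4$-net of at most $9^m$ points [12, Lemmas 5.2, 5.4]. This gives (5) after decreasing $\delta$. ∎

### B. Short Training

Let $q=\mathbf 1/\sqrt N$ and $\xi_k=q^Tg_k\sim\mathcal N(0,1)$. Substituting $v=\mathbf 1/N+z/n$ in (2) gives

$$T_k=\frac{s_k\xi_k}{\sqrt N}-\frac{1+q^TB_kq}{2c}+\frac{W_k}n,\tag{6}$$

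where

$$W_k=\max_{z\perp\mathbf 1,\ z_i\ge-1/c}\Big\{\Big(s_kg_k-\frac n{\sqrt N}B_kq\Big)^Tz-\frac12z^T(\mathbb I+B_k)z\Big\}.$$

If $\|B_k\|<1$, dropping the constraints yields

$$0\le W_k\le\frac{(s_k\|g_k\|+n\|B_k\|/\sqrt N)^2}{2(1-\|B_k\|)}.\tag{7}$$

**Lemma 2.** In regime I,

$$\sqrt{N/S}\,\Big(T_k+\frac1{2c}\Big)\simeq\frac{r_k\xi_k+r_k^2\sqrt\kappa/2}{\sqrt S}.$$

*Proof.* Here $S=o(N)$. Fix $\epsilon>0$. By (5), $\Pr(\|B_k\|>\epsilon c)\le L9^Ne^{-\delta\epsilon^2N^2}$, which is negligible. Outside this event, $n\|B_k\|/\sqrt N\le\epsilon\sqrt N$. Since $s_k\simeq r_k$ and $\|g_k\|^2/N\simeq1$, (7) gives $W_k/N\le r_k^2/2+O(\epsilon)$ outside a negligible event.

For the reverse bound, clip the entries of $g_k$ at $\pm A$, subtract their sample mean, and multiply by $r_k$. The resulting $z$ is feasible once $2r_kAc\le1$. The empirical averages in its objective value concentrate at speed $N$. With $\tilde g$ a clipped Gaussian, we obtain

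$$W_k/N\ge r_k^2\,\mathbb E[g\tilde g-\tilde g^2/2]-O(\epsilon)$$

outside a negligible event. Taking $A$ large shows $W_k/N\simeq r_k^2/2$. Note that $\sqrt NW_k/n=\sqrt\kappa\,W_k/N$.

Next, apply (4) with $\epsilon=2\eta c\sqrt{S/N}\to0$. It shows that $\sqrt{N/S}\,|q^TB_kq|/(2c)>\eta$ has probability at most $Le^{-4\delta\eta^2NS}$. Finally, $(s_k-r_k)\xi_k/\sqrt S\simeq0$, because $\Pr(|\xi_k|>A\sqrt S)\le2e^{-A^2S/2}$ for every $A$. Insert these three estimates in (6). ∎

### C. Decoupling the Hulls

In regimes II and III we replace the scores by the independent variables

$$\Psi_k=\max_{v\in\Delta}\Big\{r_kg_k^Tv-\frac n2\|v\|^2\Big\}=\min_{\lambda\in\mathbb R}\Phi_k(\lambda),\qquad\Phi_k(\lambda)=\lambda+\frac1{2n}\sum_{i=1}^N(r_kg_{k,i}-\lambda)_+^2 .\tag{8}$$

The second form is Lagrange duality for the constraint $\sum_i v_i=1$.

Put $R_k^2=\sum_i(|g_{k,i}|-t)_+^2$. Direct integration gives $\mathbb Ee^{(|g|-t)_+^2/2}\le1+e^{-t^2/2}$, and therefore

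$$\mathbb Ee^{R_k^2/2}\le e^{N/(e+c)}\le e^n.\tag{9}$$

**Lemma 3.** In regimes II and III, $T_k/t\simeq\Psi_k/t$.

*Proof.* Fix $\epsilon\le1/4$ and let $m=\lfloor\delta\epsilon^2M/(4\log 9N)\rfloor$. Then $n/m=O(\log N/n)=o(t)$, since $\log N\le t^2/2+\log n$ and $t=o(n)$.

By (5) and a union bound, all principal submatrices of $B_k$ of size at most $2m$ have norm at most $\epsilon$, except with probability $Le^{-\delta\epsilon^2M/2}$. We may also assume $|s_k-r_k|\le\epsilon$.

Sort the entries of $v\in\Delta$ in decreasing order and cut them into blocks $v^{(j)}$ of length $m$, as in [7]. Since $\|v^{(j+1)}\|\le\|v^{(j)}\|_1/\sqrt m$,

$$|v^TB_kv|\le\epsilon\Big(\sum_j\|v^{(j)}\|\Big)^2\le2\epsilon\|v\|^2+2\epsilon/m .$$

Write $w^2=n\|v\|^2/t$. By (9), $R_k\le A\sqrt{nt}$ except with probability $e^{n-A^2nt/2}$. In that case $|g_k^Tv|\le t+R_k\|v\|\le t(1+Aw)$ for all $v\in\Delta$. The objectives in (2) and (8), divided by $t$, are then both at most

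$$(r_k+\epsilon)(1+Aw)-w^2/4+o(1),\tag{10}$$

and they differ by at most $\epsilon(1+Aw+w^2)+o(1)$.

At the uniform vector, $w^2=1/(ct)$ is bounded, so both normalized maxima are bounded below. By (10), both maximizers satisfy $w\le A'$, with $A'$ independent of $\epsilon$. Hence

$$|T_k-\Psi_k|/t\le\epsilon(1+AA'+A'^2)+o(1).$$

Choose $A$ large and then $\epsilon$ small. ∎

Let $\Psi_b^-$ be $\Psi_b$ computed without the first sample. For $0<u\le n/2$, give that sample the weight $\gamma=\sqrt{2u/n}$, and scale the maximizer of $\Psi_b^-$ by $1-\gamma$. This proves the *single-sample bound*

$$g_{b,1}\ge\sqrt{2un}\quad\Longrightarrow\quad\Psi_b\ge u+(1-\gamma)\Psi_b^-.\tag{11}$$

The event on the left is independent of $(\Psi_b^-,\Psi_a)$. Its probability is $e^{-un(1+o(1))}$ as $un\to\infty$.

### D. Training of Order $\sqrt M$

In this subsection, $G_s$ and $\lambda_\theta$ are evaluated at $c_0$.

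**Lemma 4 (Scaled Cumulant Generating Function).** In regime II, for $\theta<r_k^{-2}$,

$$n^{-1}\log\mathbb Ee^{n\theta\Psi_k}\to G_{r_k}(\theta).$$

*Proof.* Write $s=r_k$ and drop the index $k$. By independence, $\mathbb Ee^{n\theta\Phi(\lambda)}=e^{n\Lambda_s(\theta,\lambda)}$.

*Lower bound.* Tilt the law by $e^{n\theta\Phi(\lambda_\theta)}$. The samples remain i.i.d. So the convex function $\Phi$ converges pointwise in probability to a strictly convex function, whose derivative at $\lambda_\theta$ is $1-c_0\mu(\theta,\lambda_\theta)=0$. Hence $\Phi(\lambda_\theta)-\Psi\to0$ in tilted probability. Undoing the tilt gives the lower bound.

*Upper bound.* For $\theta\ge0$, use $\Psi\le\Phi(\lambda_\theta)$. For $\theta<0$, note that $\Phi'$ is $c$-Lipschitz. Thus $\Phi(\lambda)\le\Psi+c(\lambda-\hat\lambda)^2/2$, where $\hat\lambda$ is the minimizer. It follows that

$$\mathbb Ee^{n\theta\Psi}\le\sqrt{\frac{N|\theta|}{2\pi}}\int e^{n\Lambda_s(\theta,\lambda)}\,d\lambda .$$

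By Section II-C, the exponent is concave in $\lambda$. It decreases at least linearly at both ends, uniformly for $c$ near $c_0$. The integral is therefore at most $e^{nG_s(\theta)+o(n)}$. ∎

In particular, $G_s$ is convex, and $\Psi_a\to G_r'(0)$ in probability.

**Lemma 5.** In regime II, let either

- $Z=\Psi_b-\Psi_a$ and $\Gamma(\theta)=G_1(\theta)+G_r(-\theta)$, or
- $Z=\Psi_b-G_r'(0)$ and $\Gamma(\theta)=G_1(\theta)-\theta G_r'(0)$.

Then $\Gamma'(0)<0$, and for all $x>\Gamma'(0)$,

$$-n^{-1}\log\Pr(Z\ge x)\to\Gamma^*(x):=\sup_{0\le\theta<1}\{\theta x-\Gamma(\theta)\}.$$

*Proof.* The sign of $\Gamma'(0)$ was shown in Section II-C. The function $\Gamma^*$ is finite by convexity of $\Gamma$, and it is 1-Lipschitz. Lemma 4 and Chernoff's inequality give the upper bound on the probability.

For $\theta\in[0,1)$, put $x_\theta=\Gamma'(\theta)$. Under the tilt by $e^{n\theta Z}$, Chernoff's inequality shows $Z\to x_\theta$ in probability. As in the Gärtner–Ellis argument [13], for every $\eta>0$,

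$$\Pr(Z>x_\theta-\eta)\ge e^{-n(\theta x_\theta-\Gamma(\theta))-o(n)}.\tag{12}$$

We claim that $\Pr(Z>x-2\eta)\ge e^{-n\Gamma^*(x)-o(n)}$. If $x=x_\theta$ for some $\theta$, this follows from (12).

Otherwise $x>x_\theta$ for all $\theta\in[0,1)$. Apply (12) with $\Psi_b^-$ in place of $\Psi_b$, and (11) with $u=x-x_\theta$. Since $\gamma\to0$, Lemma 4 makes $\{\gamma\Psi_b^->\eta\}$ negligible. So $\{Z>x-2\eta\}$ has exponential rate at most

$$u+\theta x_\theta-\Gamma(\theta)\le\Gamma^*(x)+(1-\theta)(x-\Gamma'(0)).$$

Letting $\theta\uparrow1$ proves the claim. Replace $x$ by $x+2\eta$ and let $\eta\downarrow0$. ∎

### E. Long Training

**Lemma 6.** In regime III, $\Psi_k/t\to r_k$ in probability, and $\{\Psi_k/t<r_k-\eta\}$ is negligible for every $\eta>0$. For $x>1$,

$$-S^{-1}\log\Pr(\Psi_b\ge xt)\to x-1 .$$

*Proof.* We have $\Psi_k\le\Phi_k(r_kt)\le r_kt+r_k^2R_k^2/(2n)$. By (9),

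$$\Pr(\Psi_k/t\ge r_k+r_k^2y)\le e^{n-yS}\qquad(y>0).$$

For $\eta\in(0,1)$, the number of indices with $g_{k,i}\ge(1-\eta)t$ is binomial with mean $nc^{\eta(2-\eta)+o(1)}\gg S$. It is therefore at least $n$ outside a negligible event. Uniform weights on these indices give $\Psi_k\ge r_k(1-\eta)t-1/2$.

It remains to bound $\Pr(\Psi_b\ge xt)$ from below. Use (11) with $u=(x-1+\eta)t$. Here $\gamma\to0$ and $\Psi_b^-/t\to1$, so the probability is at least $e^{-(x-1+\eta+o(1))S}$. ∎

## IV. Results

We first locate the point at which identification becomes possible.

**Theorem 1 (Training Threshold).** If $M\to\infty$ and $N^3/M\to\kappa_0\in[0,\infty)$, then

$$P_2(M,N)\to Q\Big(\frac{(r^2-1)\sqrt{\kappa_0}}{2\sqrt{r^2+1}}\Big).$$

In particular, $P_2\to1/2$ for every fixed $N$, even without noise.

*Proof.* For $N\to\infty$ this follows from Lemma 2. By passing to subsequences, it remains to treat fixed $N$.

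Then $\|B_k\|=O_P(1/n)$ by (5), so $W_k=O_P(1)$ by (7). Let $\bar y_k$ be the centroid of user $k$ and $d=\bar y_b-\bar y_a$. Equation (6) gives

$$T_b-T_a=U+\xi\sqrt{d^T\Sigma_ad/M}+o_P(1),\qquad U=\frac{\|\bar y_a\|^2-\|\bar y_b\|^2}{2n}.$$

Here $\xi=y_0^Td/\sqrt{d^T\Sigma_ad}$ is standard Gaussian and independent of the channels and training data. Exchanging the users shows that $U$ is symmetric.

Jointly with the channels, $\sqrt N\bar y_k$ has the law of a test signal from user $k$. So (4) gives $N\bar y_k^T\Sigma_a\bar y_k/M\to r_k^2$. The cross term $\bar y_b^T\Sigma_a\bar y_a/M$ tends to zero, since $\bar y_b$ is isotropic and independent of $\Sigma_a\bar y_a$. Hence $d^T\Sigma_ad/M\to(1+r^2)/N$.

Up to $o_P(1)$, the score difference is thus a symmetric variable with a uniformly bounded density. The limit is $1/2$. ∎

This failure belongs to the classifier and not to the data. At fixed $N$, the rule that maximizes $\|Y_k^Ty_0\|=ns_k\|g_k\|$ has limiting error $\Pr(r\|g_a\|\le\|g_b\|)<1/2$.

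**Theorem 2 (Error Exponent and Number of Users).** Let $M\to\infty$, $N^3/M\to\infty$ and $\log N=o(M)$. For every fixed $p\in(0,1)$,

$$-\log P_2\sim\sqrt M\,E\Big(\frac N{\sqrt M}\Big),\qquad\log K_p\sim\sqrt M\,C\Big(\frac N{\sqrt M}\Big).\tag{13}$$

The functions in (3) are positive and continuous, and

$$E(c)\sim\frac{(r^2-1)^2}{8(r^2+1)}c^3,\qquad C(c)\sim\frac{(r^2-1)^2}8c^3\qquad(c\to0),\tag{14}$$

$$E(c)\sim C(c)\sim(r-1)\sqrt{2\log c}\qquad(c\to\infty).\tag{15}$$

*Proof.* In each regime, Section III provides a common increasing affine rescaling $\tilde T_k$ of the scores and independent variables $Z_k\simeq\tilde T_k$, with $Z_a\to z_0$ in probability. For $x$ near zero, the probabilities $\Pr(Z_b-Z_a\ge x)$ and $\Pr(Z_b-z_0\ge x)$ have continuous exponential rates $I(x)$ and $J(x)$ at speed $S$. Lemmas 2, 5 and 6 give the following values.

| Regime | $Z_k$ | $z_0$ | $I(0)$ | $J(0)$ |
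|---|---|---|---|---|
| I, $\kappa\to\infty$ | $r_k\xi_k/\sqrt S+r_k^2/2$ | $r^2/2$ | $\frac{(r^2-1)^2}{8(r^2+1)}$ | $\frac{(r^2-1)^2}8$ |
| II | $\Psi_k$ | $G_r'(0)$ | $E(c_0)$ | $C(c_0)$ |
| III | $\Psi_k/t$ | $r$ | $r-1$ | $r-1$ |

Up to negligible terms, $P_2$ lies between $\Pr(Z_b-Z_a\ge2\eta)$ and $\Pr(Z_b-Z_a\ge-2\eta)$. Hence $-\log P_2\sim SI(0)$.

Now let $K=\lceil e^{\beta S}\rceil$ with $\beta>0$. By a union bound, $\max_k|\tilde T_k-Z_k|\le\eta$ with probability tending to one. Take $\eta$ small.

- If $\beta<J(0)$, then $P_K\le K\Pr(Z_b\ge z_0-3\eta)+o(1)\to0$.
- If $\beta>J(0)$, independence implies that some competitor has $Z_k\ge z_0+3\eta$ with probability tending to one. So $P_K\to1$.

Since $P_K$ is nondecreasing in $K$, we get $\log K_p\sim SJ(0)$.

It remains to join the regimes. Let $c_j\to c_\infty\in[0,\infty]$ and $N_j=\lceil c_j\sqrt{M_j}\rceil$. By regime II, we can choose $M_j\geq j$ so large that the ratios

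$$\frac{N_j}{c_j\sqrt{M_j}},\qquad\frac{-\log P_2(M_j,N_j)}{\sqrt{M_j}E(c_j)},\qquad\frac{\log K_p(M_j,N_j)}{\sqrt{M_j}C(c_j)}$$

are within $1/j$ of one, while $N_j^3\ge jM_j$ and $j\log N_j\le M_j$. This sequence lies in regime I, II or III according to $c_\infty$. Comparison with the table gives (14), continuity, and (15), respectively.

Every sequence allowed in the theorem has a subsequence in one regime, which proves (13). ∎

For example, take $K=\Theta(M)$ users and $N\sim x(M\log M)^{1/3}$ with $x>0$. The error probability tends to zero if $x>2(1+\sigma^2)^{4/3}$, and to one if $x<2(1+\sigma^2)^{4/3}$.

We can now answer the question of the introduction.

**Theorem 3 (Optimal Array Size).** As $N\to\infty$,

$$\min_{M\ge1}P_2(M,N)=e^{-(E^*+o(1))N},\qquad E^*=\max_{c>0}\frac{E(c)}c\in(0,\infty).$$

Any minimizers $M^*(N)$ satisfy $M^*=\Theta(N^2)$, and every limit point of $N/\sqrt{M^*}$ maximizes $E(c)/c$.

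*Proof.* By Theorem 2, $E(c)/c$ is positive and continuous and vanishes at both ends. Its maximizers therefore form a nonempty compact subset of $(0,\infty)$. Any sequence $M(N)$ has a subsequence of one of three types.

1. $N^3/M$ is bounded. Then $P_2$ is bounded away from zero by Theorem 1.
2. $N^3/M\to\infty$ and $M>\log^2N$. Then $-N^{-1}\log P_2\sim E(c)/c$ by Theorem 2.
3. $M\le\log^2N$. Then $P_2\ge e^{-O(M^3)}=e^{-o(N)}$, as we now show.

Use the scaling of (1), and consider the following configuration. The variables $H_a,x_0,\omega_0$ vanish, $H_b=\sqrt M\,\mathbb I$, and the first $2M$ symbols of user $b$ are the signed coordinate vectors, received with zero noise. Put $\epsilon=1/(4+2\sigma)$. With probability at least $e^{-O(M^3)}$, all these entries lie within $\epsilon/M$ of their prescribed values.

On this event, $\|y_0\|\le(1+\sigma)\epsilon/\sqrt M$, and the $2M$ samples are within $(3+\sigma)\epsilon/\sqrt M$ of the vertices of the cross-polytope. Their hull contains the centered ball of radius $(1-(3+\sigma)\epsilon)/\sqrt M$, and hence contains $y_0$. So an error occurs.

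Choosing $M\sim N^2/c^2$ with a maximizer $c$ attains $E^*$. The three cases show that no sequence does better, and that attaining $E^*$ forces $N/\sqrt M$ towards the set of maximizers. The minimum exists for large $N$, since $P_2\to1/2$ as $M\to\infty$. ∎

Next we consider the proportional regime of [1]. The moment-matched estimate used there is $Q(\sqrt\Theta)$, where $\Theta=(\mathbb E[D_b-D_a])^2/\operatorname{Var}(D_b-D_a)$.

**Theorem 4 (Error Floor).** If $M\to\infty$ and $M/N\to\alpha\in(0,\infty)$, then

$$-\log P_2\sim\Big(\sqrt{1+(1+\sigma^2)^{-2}}-1\Big)\sqrt{M\log M},\qquad\frac{\log Q(\sqrt\Theta)}{\log P_2}\to\infty .$$

*Proof.* The first statement follows from (13) and (15).

Let $v$ maximize (2), and put $w^2=n\|v\|^2/t$. Take $A=\epsilon$ in (10), and recall from Lemmas 3 and 6 that $T_k/t\ge r_k-\epsilon$ outside a negligible event. Together these give $w^2=O(\epsilon)$, except with probability at most $e^{-n}$ for large $M$. Since always $w^2\le n$, we obtain $\mathbb Ew^4\to0$.

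The score is locally Lipschitz in the Gaussian entries of (1). Wherever it is differentiable, its gradient is that of $(y_0^TY_kv-\|Y_kv\|^2/2)/n$ with $v$ held fixed. The chain rule gives $\|\nabla T_k\|\le\Xi\|v\|$. Here $\Xi$ is a fixed polynomial in the operator norms of $H_a,H_k,X_k,\Omega_k,x_0,\omega_0$, each divided by $n$. Its moments are bounded because $N=O(M)$.

The Gaussian Poincaré inequality and Cauchy–Schwarz now yield

$$\operatorname{Var}T_k\le(t/n)\,\mathbb E[\Xi^2w^2]=o(t/n).$$

Since $T_k/t\to r_k$ in probability, this also gives $\mathbb ET_k\sim r_kt$. Hence $\Theta/(nt)\to\infty$, whereas $-\log P_2\sim(r-1)nt$. ∎

The Gaussian fit is thus asymptotically too optimistic even with exact moments. By (11), one training sample of the wrong user that is unusually well aligned with $y_0$ already produces the true exponent.

Finally, too much training is also harmful.

**Theorem 5 (Exponential Training).** Let $M\to\infty$ and $M^{-1}\log N\to\rho\in(0,\infty]$. Put

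$$\rho^*=\frac{1+\sigma^2}4\Big(\sqrt{1+4/\sigma^2}-1\Big),$$

with $\rho^*=\infty$ for $\sigma=0$. If $\rho<\rho^*$, then $P_2\to0$. If $\rho>\rho^*$, then $y_0$ lies in both hulls with probability tending to one.

*Proof.* Condition on $y_0$ and the channels, and let $\mathcal O_k(\varrho)=\{z:z^T\Sigma_k^{-1}z\le2\varrho M\}$. We prove two facts of the kind found in [9]–[11]. Each holds with conditional probability tending to one, uniformly in the conditioning.

*(a) If $\varrho<\rho$, any given $z\in\mathcal O_k(\varrho)$ lies in the hull of $Y_k$.*

Whiten the samples and rotate $z$ onto the first axis. The expected number of samples whose first coordinate exceeds $\sqrt{2\varrho M}$ is exponentially large, so at least $3M$ exist with high probability. Their other coordinates are independent standard Gaussians.

By Wendel's theorem [14], the hull of $j$ standard Gaussian points in $\mathbb R^d$ contains the origin with probability $\Pr(\mathrm{Bin}(j-1,\frac12)\ge d)$. So the hull meets the first axis beyond $\sqrt{2\varrho M}$. The same holds on the negative side, which proves (a).

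*(b) If $\varrho>\rho$, then $D_k\ge\operatorname{dist}^2(y_0,\mathcal O_k(\varrho))$.*

We may assume that $y_0$ is outside the ellipsoid. Take the supporting half-space at the point nearest to $y_0$. It contains all samples except with probability $Ne^{-\varrho M}\to0$, which proves (b).

By Lagrange duality,

$$M^{-1}\operatorname{dist}^2(y_0,\mathcal O_k(\varrho))=\sup_{\zeta>0}\Big\{\frac\zeta My_0^T(\zeta\mathbb I+\Sigma_k)^{-1}y_0-2\varrho\zeta\Big\}.$$

Let $\nu$ be the limiting spectral law of $\Sigma_k$. It is a shifted and scaled Marčenko–Pastur law [15], without atoms, and satisfies $\int x\,d\nu=1$ and $\int x^{-1}d\nu=2\rho^*$. By concentration of quadratic forms, the first term in the braces converges in probability to

$$f_a(\zeta)=\int\frac{\zeta x}{\zeta+x}\,d\nu(x),\qquad f_b(\zeta)=\int\frac\zeta{\zeta+x}\,d\nu(x),$$

for $k=a$ and $k=b$, respectively. The convergence is uniform in $\zeta$, since the term increases from $0$ to $\|y_0\|^2/M\to1$ and the limits are continuous.

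The function $d_k(\varrho)=\sup_\zeta\{f_k(\zeta)-2\varrho\zeta\}$ is finite and convex, hence continuous for $\varrho>0$. So (a) and (b) give $D_k/M\to d_k(\rho)$ in probability for finite $\rho$.

Since $x$ increases and $\zeta/(\zeta+x)$ decreases, Chebyshev's association inequality gives $f_a(\zeta)<f_b(\zeta)$ for all $\zeta>0$. If $\rho<\rho^*$, then $f_b'(0+)=2\rho^*>2\rho$, so $d_b(\rho)>0$. Either $d_a(\rho)=0$, or its supremum is attained at some $\zeta>0$. In both cases $d_a(\rho)<d_b(\rho)$, and $P_2\to0$.

If $\rho>\rho^*$, note that $y_0^T\Sigma_b^{-1}y_0/M\to2\rho^*$ and $y_0^T\Sigma_a^{-1}y_0/M\to1$. Jensen's inequality gives $1\le2\rho^*$. Apply (a) with $z=y_0$ and $\rho^*<\varrho<\rho$. ∎

## V. Conclusion

In the equal-power Gaussian model, the NCHC separates two users reliably when $N\gg M^{1/3}$ and $\limsup M^{-1}\log N<\rho^*$. It is unreliable when $N=O(M^{1/3})$, and when $M^{-1}\log N$ tends to a limit above $\rho^*$. For subexponential training above the lower threshold, the error exponent and the number of identifiable users are governed by two explicit functions of $N/\sqrt M$. For a given large training length, the best array has $\Theta(N^2)$ antennas.

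Open problems include uniqueness of the maximizer of $E(c)/c$, the error exponent for exponential training, the boundary case $\rho=\rho^*$, and extensions to discrete constellations and unequal received powers.

## References

[1] L. Bohnacker and R. R. Müller, "Geometric analysis of blind user identification for massive MIMO networks," arXiv:2602.09910, 2026.

[2] G. Nalbantov, P. Groenen, and C. Bioch, "Nearest convex hull classification," Econometric Institute, Erasmus University Rotterdam, Tech. Rep., 2006.

[3] L. Bohnacker and R. R. Müller, "On the asymptotic of coupled spherical integrals: An operator-valued extension of the free Fourier transform," arXiv:2608.03273, 2026.

[4] G. F. Hughes, "On the mean accuracy of statistical pattern recognizers," *IEEE Trans. Inf. Theory*, vol. 14, 1968.

[5] G. V. Trunk, "A problem of dimensionality: A simple example," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 1, 1979.

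[6] P. Hall, J. S. Marron, and A. Neeman, "Geometric representation of high dimension, low sample size data," *J. R. Stat. Soc. B*, vol. 67, 2005.

[7] E. J. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, vol. 59, 2006.

[8] S. Chatterjee, "A note about the uniform distribution on the intersection of a simplex and a sphere," arXiv:1011.4043.

[9] M. E. Dyer, Z. Füredi, and C. McDiarmid, "Volumes spanned by random points in the hypercube," *Random Structures Algorithms*, vol. 3, 1992.

[10] G. Bonnet, G. Chasapis, J. Grote, D. Temesvari, and N. Turchi, "Threshold phenomena for high-dimensional random polytopes," arXiv:1802.04089.

[11] S. Hayakawa, T. Lyons, and H. Oberhauser, "Estimating the probability that a given vector is in the convex hull of a random sample," arXiv:2101.04250.

[12] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027.

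[13] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[14] J. G. Wendel, "A problem in geometric probability," *Math. Scand.*, vol. 11, 1962.

[15] V. A. Marčenko and L. A. Pastur, "Distribution of eigenvalues for some sets of random matrices," *Math. USSR-Sbornik*, vol. 1, 1967.
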